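# The Price of Pruning in A\*OMP: Recovery Thresholds for Tree Search with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A\* orthogonal matching pursuit (A\*OMP) searches a tree that contains the path of orthogonal matching pursuit (OMP). Its restricted isometry guarantee improves on that of OMP, but assumes that pruning never discards all good paths. We ask what remains without this assumption, and find that in the worst case a pruned search is far weaker than no search. Consider the multiplicative or adaptive-multiplicative cost model with parameter $\alpha<1$, two children per path, paths of length $K$, and a list size above a fixed polynomial but subexponential in $K$. We prove that the restricted isometry threshold for recovering all $K$-sparse signals is $\alpha^{(1+o(1))K}$, whereas order $K^{-1/2}$ suffices for OMP. The threshold stays exponentially small for every fixed branching factor of at least two, even when paths of length $O(K)$ are allowed. If only paths of equal length are compared, and $m\le K/10$ extra nodes are allowed, the threshold is of order $(m+1)/K$.

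**Keywords:** compressed sensing, A\* orthogonal matching pursuit, restricted isometry property, pruning, beam search

## 1. Introduction

A\*OMP [1] replaces the single greedy path of OMP [3] with a best-first search over many paths. Karahanoglu and Erdogan [2] proved that, with $B$ children per path, it recovers all $K$-sparse signals if

$$\delta_{K+B}<\frac{\sqrt B}{\sqrt K+\sqrt B},\tag{1}$$

provided that pruning always spares some path inside the true support. They support this proviso by observing that many paths lead to the solution. They also remark that A\*OMP would return the OMP solution if OMP were successful.

This suggests a basic question. *Is the pruned search at least as reliable as the greedy path that it contains, and if not, how small must the restricted isometry constant be for pruning to be harmless?* We answer it for both cost models of [2], and for the level-wise pruning used in earlier tree searches.

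### 1.1. Compressed Sensing

We observe $y=\Phi x$, where $x\in\mathbb R^N$ is nonzero and its support $T$ has at most $K$ elements. The columns $\phi_i$ of $\Phi\in\mathbb R^{M\times N}$, called atoms, have unit norm. An algorithm *recovers* $x$ if it finds an index set on which the least squares fit to $y$ equals $x$. All vector norms are Euclidean.

### 1.2. A\*OMP and Its Pruning Rules

#### 1.2.1. Notation

A path is a sequence of distinct indices, often identified with its underlying set $S$. Its residue $r_S$ is the component of $y$ orthogonal to the atoms in $S$. Indices outside $S$ are ranked by their correlations $|\langle\phi_i,r_S\rangle|$, largest first. The *children* of $S$ are obtained by appending one of the first $B$ indices.

Indices outside $T$ are *false*. A path is *optimal* if it has no false index, and *complete* if its length is $K_{\max}\ge K$. All our results hold however ties are broken.

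#### 1.2.2. Overview of the Search

We follow the descriptions in [1, §4.2] and [2, §1.2.2], with residue tolerance zero. The search stores a list of at most $P$ paths. It starts with the $I\le P$ highest-ranked single indices, and stops as soon as it generates a path with zero residue. An iteration has three steps.

1. Remove the cheapest incomplete path from the list and generate its children.
2. Store each child, unless it equals, as a set, a stored path or an initial segment of one.
3. Delete the costliest paths until at most $P$ remain (*size pruning*).

The search also stops if no incomplete path remains. It is finite, since $\sum(B+1)^{K_{\max}-|S|}$, summed over the list, decreases at every iteration. Note that step 2 never rejects a set that is generated for the first time.

#### 1.2.3. Cost Models

Let $\rho_S\le1$ be the ratio of $\|r_S\|$ to the residue norm of the parent of $S$. Up to a common factor, the costs in [2] are

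$$f(S)=\alpha^{-|S|}\,\rho_S^{\,\chi(K_{\max}-|S|)}\,\|r_S\|.\tag{2}$$

Here $\chi=0$ gives the multiplicative (Mul) model, and $\chi=1$ gives the adaptive-multiplicative (AMul) model.

The *level-wise search* needs no cost model. Starting from the empty path, it generates the children of all retained paths, merges equal sets, and retains the $P$ children with the smallest residues. It stops at a zero residue or at length $K_{\max}$. This is the breadth-first strategy of Cotter and Rao [5], and the pruned form of breadth-first multipath matching pursuit (MMP) [6]; see [7].

#### 1.2.4. Relations to Earlier Work

OMP recovers all $K$-sparse signals in $K$ steps under the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ [4]. With $O(K)$ steps, a small constant suffices [11, 12].

For the unpruned tree, Li, Wang and Yuan [8] improved (1) to the sharp condition $\delta_{K+B}<\sqrt{B/(K+B)}$. Coherence conditions for a full tree appear in [9]. These results do not account for size pruning, a limitation stressed in [7] for MMP. The guarantees in [10] concern a different pruning scheme with a pre-selection stage.

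It is known that widening a beam can worsen a search on general graphs [14]. We know of no earlier determination of the restricted isometry threshold for either pruned search above.

### 1.3. Outline and Contributions

The *threshold* of an algorithm is the supremum of those $\delta$ for which $\delta_{K+K_{\max}}\le\delta$ guarantees recovery of all $K$-sparse signals. The table gives the picture for $K_{\max}=K$, $B=2$, $I\in\{2,3\}$ and fixed $\alpha\in(0,1)$. In its last two rows, $K^C\le P\le2^{o(K)}$ for a suitable constant $C$.

| Search | Threshold | Source |
|---|---|---|
| One path (OMP) | at least $1/\sqrt{K+1}$ | [4] |
| No size pruning | at least $\sqrt{2/(K+2)}$ | [8] |
| $P$ paths, Mul or AMul | $\alpha^{(1+o(1))K}$ | Theorems 1 and 2 |
| $P$ paths, level-wise | between $1/(3K+3)$ and $3/K$ | Theorems 3 and 4 |

The main results are the failure theorems, Theorems 2 and 4, which also cover longer paths and every fixed $B\ge2$. Both use one mechanism. If the true atoms keep a fixed ranking, equivalent paths merge and the tree is only polynomially wide. A single false atom can make the ranking change at every step. Its descendants then never merge, and they crowd all better paths out of the list.

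Section 2 contains the theorems and proofs. Section 3 gives a small example with the parameters used in [2].

## 2. Theoretical Analysis of Pruned Search

### 2.1. Restricted Isometry Property

The restricted isometry constant $\delta_s$ is the least $\delta$ such that

$$(1-\delta)\|\zeta\|^2\le\|\Phi\zeta\|^2\le(1+\delta)\|\zeta\|^2$$

for every $s$-sparse $\zeta$. It is nondecreasing in $s$. Our counterexamples bound $\delta_N$, and hence the constants of all orders.

### 2.2. Preliminaries

**Lemma 1.** *If $\zeta$ is supported on $S$, then $\|\Phi_A^*\Phi\zeta-\zeta_A\|\le\delta_{|S\cup A|}\|\zeta\|$ for every index set $A$.*

*Proof.* The Gram matrix on $S\cup A$ differs from the identity by at most $\delta_{|S\cup A|}$ in operator norm. ∎

Fix an integer $b$. Call a subset $A$ of an ordered set *regular* if it lies among the first $|A|+b$ elements.

**Lemma 2.** *A regular subset stays regular when one of the first $b$ elements outside it is added. A subset that omits at most $b$ elements is regular. An ordered set of size $R$ has at most $(R+1)^{b+1}$ regular subsets.*

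*Proof.* The first two claims follow from the definition. A regular subset is determined by its size and at most $b$ omitted elements. ∎

For $0\le j\le|T|$, let

$$\sigma_j=\min\{\|r_O\|^2:O\subseteq T,\ |O|=j\}.$$

If $\delta_K<1$, these numbers decrease strictly from $\|y\|^2$ to zero. Indeed, for $O\subsetneq T$ the residue is a nonzero vector in the span of the true atoms, so it correlates with one of them.

**Lemma 3.** *Let $S$ be any index set, let $\delta_{K+|S|}\le\delta<1/3$, and let $\lambda$ be the largest correlation at $S$. If $j\ge1$ and $\|r_S\|^2>\sigma_j$, then*

$$\lambda^2\ge(1-3\delta)(\sigma_{j-1}-\sigma_j).$$

*Proof.* Let $O$ attain $\sigma_j$. The set $A=O\setminus S$ is nonempty, since $\|r_S\|>\|r_O\|$. Let $\zeta$ be the least squares coefficient vector on $O$ minus the one on $S$. Then $\Phi\zeta=r_S-r_O$, and $\zeta_i$ is the coefficient of $\phi_i$ in the fit on $O$ for $i\in A$. Deleting that atom gives

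$$\sigma_{j-1}\le\|r_O+\zeta_i\phi_i\|^2=\sigma_j+\zeta_i^2.$$

Hence $\|\zeta_A\|^2\ge|A|(\sigma_{j-1}-\sigma_j)$.

Put $g=\Phi_A^*r_S=\Phi_A^*\Phi\zeta$ and $t=\|g\|/\|\zeta_A\|$. Expanding $\|r_O\|^2=\|r_S-\Phi\zeta\|^2$ yields

$$(1-\delta)\|\zeta\|^2\le\|\Phi\zeta\|^2\le2\langle r_S,\Phi\zeta\rangle=2\langle g,\zeta_A\rangle\le2t\|\zeta_A\|^2.$$

If $t\le1-\delta$, then $\|\zeta\|\le\sqrt2\|\zeta_A\|$, and Lemma 1 gives $t\ge1-\sqrt2\delta$. This bound also holds if $t>1-\delta$. Thus $t^2\ge1-3\delta$, and the claim follows from $\lambda^2\ge\|g\|^2/|A|$. ∎

The deletion estimate is familiar from Zhang's forward-backward algorithm [13]. Comparing a greedy step with a competing support is standard in the analysis of OMP [11, 12]. What matters here is that Lemma 3 assumes nothing about how $S$ was obtained.

### 2.3. An Exact Recovery Condition for Pruned A\*OMP

**Theorem 1.** *Let $B=2$, $I\le3$, $P\ge I$ and $0<\alpha\le1$. With either cost model, A\*OMP recovers every $K$-sparse signal if*

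$$\delta_{K+1}\le\frac{\alpha^K}{8\sqrt{K_{\max}}}.\tag{3}$$

*Proof.* Write $\delta=\delta_{K+1}$. For $S\subsetneq T$ we have $r_S=\Phi\zeta$, where $\zeta$ is supported on $T$ and equals $x$ on $T\setminus S$. By Lemma 1, each false correlation is at most $\delta\|\zeta\|$. Some true correlation is at least $(1-\delta)\|\zeta\|/\sqrt K$, which is larger. So the first child $u$ of $S$ is optimal.

Suppose that $S$ also has a child $v$ with a false index. The squared distance of the false atom from the span of $\Phi_S$ is at least $1-\delta$. Therefore

$$\rho_v^2\ge1-\frac{\delta^2}{(1-\delta)^2}\ge1-\frac1{49K_{\max}},\qquad f(v)\ge\rho_v^{K_{\max}}\|r_S\|>0.9\|r_S\|.$$

Call a path of length at most $K$ a *guard* of $v$ if its residue norm is at most $0.6\,\alpha^K\|r_S\|$. By (2), a guard is strictly cheaper than $v$. Since $\|r_{u'}\|\le\sqrt{1+\delta}\,\|x_{T\setminus u'}\|$, condition (3) makes an optimal path $u'$ a guard whenever

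$$\|x_{T\setminus u'}\|\le(\sqrt K+3)\,\delta\,\|r_S\|/\sqrt{1-\delta}.\tag{4}$$

If $v$ is the second child, then all indices in $T\setminus u$ have correlation at most $\delta\|\zeta\|$. Lemma 1 gives $\|x_{T\setminus u}\|\le(\sqrt K+1)\delta\|\zeta\|$, so $u$ is a guard.

The remaining case is that $S=\emptyset$ and $v$ is the third initial path. The same argument gives $\|x_{T\setminus(u\cup\{i\})}\|\le(\sqrt K+1)\delta\|x\|$ for some $i\in T\setminus u$. Write $r_u=\Phi\zeta'$, and let $i'$ be the first-ranked index at $u$. Lemma 1 gives $|x_i|\le|x_{i'}|+2\delta\|\zeta'\|$, so $u\cup\{i'\}$ satisfies (4). The path $u$ has the same length as $v$ and a smaller residue, so it is also cheaper than $v$. In this case we count $u$ as a guard until it is expanded.

We now show by induction that only optimal paths are expanded, and that every stored nonoptimal path has a stored guard. Under this hypothesis all stored paths have length at most $K$. Every cheapest stored path is optimal, and is incomplete because the search has not stopped. So the next expanded path is optimal.

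After step 2, the list holds a path that contains the first child of the expanded path. This path guards the new nonoptimal child, if there is one. It also guards every path that the expanded path guarded. Step 3 deletes a guard only after deleting the costlier paths that it guards. This completes the induction.

The list thus always contains an incomplete path, so the search ends at a zero residue. The final path has at most one false index, and $\delta_{K+1}<1$ implies that its least squares fit is $x$. ∎

### 2.4. Failure of Pruned A\*OMP

Condition (3) is far stronger than (1). Nevertheless, its exponential factor is necessary.

**Theorem 2.** *Fix $I\ge1$, $B\ge2$, $L\ge1$, $0<\alpha<1$ and $0<\gamma<1/(2L-1)$. There are constants $C=C(I,B,L)$ and $c>0$ with the following property. For all large $K$ and all $K\le K_{\max}\le LK$, there exist a matrix with*

$$\delta_N\le\alpha^{\gamma K}$$

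*and a $K$-sparse signal that A\*OMP fails to recover, with either cost model, for every $P$ with $K^C\le P\le2^{cK}$.*

We describe the instance, determine its rankings, and then follow the search. Implied constants depend only on the fixed parameters.

#### 2.4.1. The Instance

We may assume $\gamma\ge1/(2L)$. Since $\gamma$ can be increased slightly, it suffices to obtain $\delta_N=O(K\alpha^{\gamma K})$.

Let $J$ be the largest integer with $J\gamma<1$, so that $1\le J<2L$. Then

$$\sum_{i=1}^J(1-i\gamma)=\frac{1/\gamma-1}{2}+\frac{(1-J\gamma)((J+1)\gamma-1)}{2\gamma}>L-1.$$

Set

$$n=\lfloor\beta K\rfloor,\quad H=\lceil\gamma K\rceil,\quad\Lambda=K-JH-(J+2)n,\quad t_j=\Lambda+jH\quad(0\le j<J).$$

If the constant $\beta\in(0,\gamma)$ is small enough, then for large $K$

$$\Lambda>B,\qquad\sum_{j<J}(t_j-B)>(L-1)K.\tag{5}$$

Put $\theta=\alpha^H$, $\nu=K^{-3}$, $d_0=\lfloor n/(2B)\rfloor$ and $d_1=Bd_0$. A last parameter $\eta>0$ is chosen sufficiently small after all the others.

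*True atoms.* These are standard basis vectors $e_i$. Split $T$ into ordered *blocks* $T_0,\dots,T_J$. The first $J$ blocks have size $n$, and $|T_J|=K-Jn>2n$. Let $z_j$ be the last element of $T_j$. If $i$ is the $t$-th element of $T_j$, set

$$q_i=|T_j|-d_0+\frac12+\frac{t-1/2}{B},\qquad x_i=\theta^j\Big(1-\frac{\eta^2\nu q_i^2}{2}\Big),\qquad p_i=1-\nu q_i.\tag{6}$$

For $0\le d<d_0$, let $Q_d$ be the group of $B$ elements of the block with $B(d_0-d-1)<t\le B(d_0-d)$. These groups are disjoint. The labels $q_i$ in $Q_d$ are the $B$ labels nearest to any number within $1/(4B)$ of $|T_j|-d$.

*False atoms.* For each $j<J$, take an ordered *pool* $D_j$ of $R=K_{\max}+B+1$ new indices. Let $\omega_t=\theta(4-t/R)$. If $w$ is the $t$-th element of $D_j$, then $\phi_w$ is the normalization of

$$e_w+\omega_t\mathbf 1_{T_j}\quad(t\ne t_j),\qquad\qquad e_w+\omega_te_{z_j}+\eta\sum_{i\in T_{j+1}}p_ie_i\quad(t=t_j).$$

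The exceptional element at position $t_j$ is the *key* of $D_j$.

The matrix $\Phi$ is square, and its Frobenius distance from the identity is $O(K\theta)$. Hence $\delta_N=O(K\theta)$.

#### 2.4.2. The Rankings

Say that $S$ is *in block $j$* if it contains $T_0,\dots,T_{j-1}$, does not contain all of $T_j$, and meets no block or pool with index above $j$.

**Lemma 4.** *Let $S$ be in block $j$ with $|S|\le K_{\max}$. Put $U=T_j\setminus S$, $k=|U|$ and $d=|T_j|-k$. For large $K$ and small $\eta$:*

*(a) $\|r_S\|=\theta^j\sqrt k\,(1+o(1/K))$.*

*(b) The indices in $U$ rank first. If $j<J$, the next $B$ ranks go to the first unselected elements of $D_j$, in pool order, except that the key is skipped unless $U=\{z_j\}$.*

*(c) Suppose that $S\cap D_j=\emptyset$. If $j=0$, or $S$ lacks the key of $D_{j-1}$, or $d\ge d_0$, then $U$ is ranked in block order. If $S$ contains that key, $d<d_0$ and $Q_d\subseteq U$, then $Q_d$ takes the first $B$ ranks.*

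*Proof.* First let $\eta=0$. Remove the selected true coordinates from the unnormalized atoms of $S\cap D_j$. The resulting vectors have Gram matrix at least the identity, and inner products $O(K\theta)$ with $\mathbf 1_U$. It follows that

$$\|\theta^{-j}r_S-\mathbf 1_U\|=O(K^{3/2}\theta),$$

which gives (a). After division by $\theta^j$, the correlations of the unselected atoms are:

- $1+O(K^2\theta)$ on $U$;
- $\omega_t(k+O(K^2\theta))$ for the $t$-th element of $D_j$, if it is not the key;
- $\omega_{t_j}(\mathbf 1[z_j\in U]+O(K^2\theta))$ for the key;
- at most $\theta$ for every other atom.

The weights $\omega_t$ lie in $[3\theta,4\theta)$ and have spacing $\theta/R$. This proves (b). The comparisons are strict and finite in number, so (a) and (b) persist for small $\eta$.

For (c), the only selected false atom that can affect the residue is the key of $D_{j-1}$. If it is selected, then for $i\in U$

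$$\langle e_i,r_S\rangle=x_i-\frac{\eta^2p_i\langle p_U,x_U\rangle}{1+\eta^2\|p_U\|^2}.$$

Set $s=\sum_{i\in U}p_i$ if this key is selected, and $s=0$ otherwise. In both cases (6) gives

$$\theta^{-j}\langle e_i,r_S\rangle=1-\eta^2\Big(s-\frac{\nu s^2}2\Big)-\frac{\eta^2\nu}{2}(q_i-s)^2+O_K(\eta^4).\tag{7}$$

So labels nearer to $s$ rank higher. With the key selected, $k-1/(4B)\le s\le k$, which singles out $Q_d$ when $d<d_0$. If $d\ge d_0$ or $s=0$, then $s$ lies below every label, which gives the block order. ∎

By (b), a path acquires an element of $D_j$ only when fewer than $B$ elements of $T_j$ remain. Thus (c) applies whenever at least $B$ remain. Also, a path that ends in the key of $D_j$ contains $T_j\setminus\{z_j\}$ and at least $t_j-B$ elements of $D_j$.

#### 2.4.3. The Course of the Search

*Proof of Theorem 2.* Take $b=\max(I,B)$. Call a path regular if its intersection with each block, and with each pool minus its key, is regular. By Lemma 2 there are at most $K^C$ regular sets, for some $C=C(I,B,L)$. Take $c=\beta/(3B)$, so that $P<B^{d_0}$.

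Define the *height* of a path by $h(S)=\log_{1/\alpha}f(S)$. A *barrier* is a path in block $J$ that lacks exactly $n$ true indices. The search cannot succeed without expanding a barrier. For a path in block $j$, Lemma 4(a) gives

$$h(S)\le|S|-jH+O(\log K).\tag{8}$$

If $S$ ends in a false index, is a barrier, or is complete, then the factor involving $\rho_S$ in (2) is bounded below by a positive constant. For these paths,

$$h(S)\ge|S|-jH-O(1).\tag{9}$$

Say that the search *reaches stage $j$* if at some time it has not succeeded, its list is nonempty, and the following hold for some $W\subseteq\bigcup_{i<j}D_i$ with $|W|\ge\sum_{i<j}(t_i-B)$. Here $d_*=1$ if $j=0$, and $d_*=d_1$ otherwise.

- (i) Each stored path is regular, and consists of $W$, the blocks $T_0,\dots,T_{j-1}$, and $d_*$ elements of $T_j$.
- (ii) No path generated so far contains both $W$ and more than $d_*$ elements of $T_j$.
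- (iii) No path ending in the key of a pool $D_i$ with $i\ge j$ has been expanded.

Initialization gives stage 0. If $|W|>K_{\max}-K$ at any stage, then no later path can contain $T$, and the search fails. By (5), this is the case at stage $J$. It therefore suffices to pass from stage $j<J$ to stage $j+1$, assuming $|W|\le K_{\max}-K$.

*Step 1: a path ending in the key of $D_j$ is expanded.* Consider the period from the start of the stage until a barrier, or a path ending in a key, is first expanded. During this period every expanded path with at least $B$ elements left in its block ranks them in block order. This follows from Lemma 4(c), using (i) in block $j$ and (iii) in later blocks. By Lemmas 2 and 4, all generated paths are regular. Since stored paths are distinct as sets, no size pruning occurs.

Choose a path stored at the start of the stage. By regularity it lacks $z_j$. Extend it repeatedly by the highest-ranked index other than $z_j$. Each extension is a child, because $B\ge2$. The resulting chain collects $T_j\setminus\{z_j\}$ and then the first $t_j$ elements of $D_j$, where we end it. Its lengths are at most

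$$|W|+(j+1)n+t_j\le K_{\max}-H-2n.\tag{10}$$

By (ii), each extension is new when first generated in this stage, and so it is stored. Expanding a member of the chain generates the next member. Hence, throughout the period, the longest member generated so far is stored and incomplete. By (8), its height is at most $\tau+O(\log K)$, where

$$\tau=|W|+\Lambda+(j+1)n.$$

By (9), a path ending in the key of $D_i$ with $i>j$ has height at least $|W|+\Lambda+(i+1)n-O(1)$. Barriers and complete paths have height at least

$$|W|+K-n-JH-O(1)=|W|+\Lambda+(J+1)n-O(1).$$

Both bounds are at least $\tau+n-O(1)$, so none of these paths is selected. Since the search is finite, the period ends with the expansion of a path $u$ ending in the key of $D_j$. This path is cheapest in the whole list. Moreover, $h(u)\le\tau+O(\log K)$, so (9) and (10) give $|u|+n<K_{\max}$.

*Step 2: the descendants of one child displace everything else.* One child of $u$ is the new set $v=u\cup\{z_j\}$. The other children end in false indices. Call all stored paths other than $v$ *old*. By (9) and the minimality of $u$, each old path has height at least $|u|-jH-O(1)$.

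Consider the descendants of $v$ with $d\le d_1$ further indices, and call $d$ their depth. They lie in block $j+1$. By (8), their heights are at most

$$|u|+n/2-(j+1)H+O(\log K),$$

so they are cheaper than every old path. For $d\ge1$, put $k=|T_{j+1}|-d\ge n/2$. By Lemma 4(a), every descendant of depth $d$ has cost

$$(1+o(1))\,\alpha^{-|v|-d}\,\theta^{j+1}\sqrt k\,\Big(\frac{k}{k+1}\Big)^{\chi(K_{\max}-|v|-d)/2}.$$

Since $K_{\max}/k^2=O(1/K)$, this cost grows by a factor $\alpha^{-1}(1+o(1))>1$ from one depth to the next.

The search therefore expands these descendants in order of depth. It does not run out of them. Indeed, the first expansion at depth $d$ creates new sets of depth $d+1$, and leaves at most $P-1$ paths of depth $d$. From then on, size pruning spares at least one path of depth $d+1$ until that depth is reached. So there is a time at which all stored descendants have depth $d_1$, at least one is stored, and no old path has been expanded.

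By Lemma 4(c), the first $d_0$ extensions choose one element from each of the disjoint groups $Q_0,\dots,Q_{d_0-1}$. If no descendant were deleted, the list would at some time hold $B^{d_0}>P$ distinct paths. Hence some descendant is deleted, and before that all the costlier old paths are deleted.

The survivors are regular. Their first $d_0$ choices lie among the first $d_1$ elements of $T_{j+1}$, and a later choice at depth $d$ lies among the first $d+B$. Let $W'$ be the set of false indices of $u$. Then $|W'|\ge|W|+t_j-B$, and (i) holds for $W'$. Properties (ii) and (iii) hold because $u$ is the only expanded path that ends in the key of a pool $D_i$ with $i\ge j$. The search has reached stage $j+1$. ∎

Theorems 1 and 2 combine as follows.

**Corollary 1.** *Fix $B=2$, $I\le3$, $\alpha\in(0,1)$ and $L\ge1$. Let $K\le K_{\max}\le LK$ and $K^C\le P\le2^{o(K)}$. For both cost models, the threshold $\delta^\star$ satisfies*

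$$\alpha^{(1+o(1))K}\le\delta^\star\le\alpha^{(1/(2L-1)-o(1))K}.$$

*In particular, $\delta^\star=\alpha^{(1+o(1))K}$ when $K_{\max}=K$.*

### 2.5. Exact Recovery with Level-Wise Pruning

In Theorem 2, short paths displace longer ones that have made more progress. Comparing only paths of equal length avoids the exponential loss.

**Theorem 3.** *Let $K_{\max}=K+m$ with $m\ge0$. For every $B\ge1$ and $P\ge1$, the level-wise search recovers every $K$-sparse signal if*

$$\delta_{2K+m}<\frac{m+1}{3(K+m+1)}.\tag{11}$$

*Proof.* Put $\kappa=1-3\delta_{2K+m}$. Let $\psi$ be the decreasing piecewise linear function on $[0,\sigma_0]$ with nodes $\psi(\sigma_j)=j$. Note that $\psi\le K$.

Take any set $S$ with $|S|\le K_{\max}$ and $E=\|r_S\|^2>0$. Its largest correlation $\lambda$ satisfies $0<\lambda^2\le E$. Every linear piece $[\sigma_j,\sigma_{j-1}]$ that meets $(E-\lambda^2,E)$ has $\sigma_j<E$. By Lemma 3, its slope has magnitude at least $\kappa/\lambda^2$. Hence

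$$\psi(E-\lambda^2)\ge\psi(E)+\kappa.\tag{12}$$

The first child of $S$ has squared residue at most $E-\lambda^2$.

Let $E_l$ be the smallest squared residue retained at length $l$. A child with the smallest residue is always retained, so $\psi(E_{l+1})\ge\psi(E_l)+\kappa$. If the search found no zero residue, one more application of (12) at length $K_{\max}$ would give $K\ge\kappa(K+m+1)$. This contradicts (11). Finally, a zero residue determines $x$, because $\delta_{K+K_{\max}}<1$. ∎

### 2.6. On the Tightness of the Level-Wise Condition

For $m=0$, condition (11) has order $1/K$, while OMP needs only order $1/\sqrt K$. This loss is real.

**Theorem 4.** *Fix $B\ge2$. There are $C,c>0$ with the following property. For all large $K$ and all $0\le m\le K/10$, there exist a matrix with $\delta_N<3(m+1)/K$ and a $K$-sparse signal that the level-wise search with $K_{\max}=K+m$ fails to recover, for every $P$ with $K^C\le P\le2^{cK}$.*

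*Proof.* In this proof, set

$$d_1=\lfloor2K/5\rfloor,\quad d_0=\lfloor K/(50B)\rfloor,\quad n=d_1+B+Bd_0,\quad\mu=7(m+1)/K^2.$$

*The instance.* Let $T=\{z\}\cup A\cup F$ be a disjoint union with $|T|=K$ and $|F|=n$. Distinct atoms of $F$ have inner product $-\mu$, and all other pairs of true atoms are orthogonal. Their Gram matrix differs from the identity by $\mu(n-1)<3(m+1)/K<1$ in operator norm.

If a vector has inner product 1 with every atom of $F$, its projection onto any $d$ of these atoms has squared norm

$$G(d)=\frac d{1-\mu(d-1)}\ge d+\mu d(d-1).$$

The function $G$ is increasing on $\{0,\dots,n\}$, and for large $K$

$$G(d)>d+m+1\qquad(d_1\le d\le n).\tag{13}$$

Put $s_d=2|A|+G(n)-G(d)$, a strictly decreasing sequence. Split $F$ into a group $Q_*$ of size $d_1+B$ and groups $Q_d$ of size $B$, for $d_1\le d<d_1+d_0$. Assign the label $q_i=s_{d_1-1}$ on $Q_*$, and $q_i=s_d$ on $Q_d$.

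Choose $\theta,\nu>0$ sufficiently small, and then $\eta>0$ sufficiently small. Set $x_z=1/\theta$. Determine $x$ on $A\cup F$ by $\langle\phi_i,y\rangle=1+\eta^2a_i$. Here the $a_i$ are distinct numbers in $(0,1)$ on $A$, and $a_i=-\nu q_i^2/2$ on $F$. All $K$ entries of $x$ are then positive.

Let $p$ be the vector in the span of the atoms of $A\cup F$ whose inner products $p_i=\langle p,\phi_i\rangle$ equal 2 on $A$ and $1-\nu q_i$ on $F$. Add an ordered pool of $K+B$ false atoms. The $t$-th is the normalization of $e_t+\omega_t\phi_z$, where the $e_t$ are new orthonormal directions and the $\omega_t$ decrease strictly within $[3\theta,4\theta)$. The *key*, at position $m+B-1$, receives the extra term $\eta p$ before normalization. For small $\theta$ and $\eta$ we still have $\delta_N<3(m+1)/K$.

*The rankings.* Call a path *steered* if it contains both $z$ and the key. We only need lengths up to $l_*=m+2+d_1+d_0$, and $l_*+B<|A|$.

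At a path made of pool indices, $z$ ranks first and the pool follows in order. Once $z$ is selected, all pool correlations are $O(\eta)$. At a path with $z$, without the key and without elements of $F$, the remaining true correlations are exactly $1+\eta^2a_i$. Such a path draws its children from $A$, ranked in a fixed order. By Lemma 2 with $b=B$, there are fewer than $K^C$ unsteered sets for a suitable $C$.

Now consider a steered path with $d$ elements of $F$ and none of $A$. Let $r'$ be its residue with the key omitted. Let $p'$ be the component of $p$ orthogonal to the selected true atoms. An unselected true atom has correlation

$$\langle\phi_i,r'\rangle-\frac{\eta^2\langle p,r'\rangle\langle\phi_i,p'\rangle}{1+\eta^2\|p'\|^2}.$$

All unselected atoms of $F$ have the same inner products with the selected true atoms. On these indices, the correlation is therefore a common constant plus

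$$\eta^2(a_i-sp_i)+O(\eta^4)=\eta^2\Big(\frac{\nu s^2}2-s-\frac\nu2(q_i-s)^2\Big)+O(\eta^4),\tag{14}$$

where $s$ is the value of $\langle p,r'\rangle$ at $\eta=0$. When $\nu=\eta=0$, the components of $p$ and $y$ in the span of $F$ coincide. Hence $s\to s_d$ as $\nu\to0$.

The atoms of $F$ outrank those of $A$. For $d\ge1$, their correlations tend to $1+\mu G(d)$ and 1, respectively, as $\eta\to0$. For $d=0$ both tend to 1, and the coefficients of $\eta^2$ are $-s+O(\nu)$ on $F$ and at most $1-2s$ on $A$, where $s>2$.

By (14), the path therefore draws its children from $Q_*$ when $d<d_1$. When $d_1\le d<d_1+d_0$, its children use exactly the elements of $Q_d$.

*The search.* The key can be selected only when it is among the first $B-1$ unselected pool elements. So every steered path has at least $m+1$ false indices. Call it a *leader* if it has exactly $m+1$.

No pruning occurs up to length $m+1$, since all paths of those lengths are unsteered. A leader is therefore generated at length $m+2$, by taking the first $m$ pool elements, the key, and $z$.

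At length $m+2+d$, a leader has $d$ elements of $F$. Other steered paths have fewer, and so have larger residues. Since there are fewer than $P$ unsteered sets, some leader is retained at every length up to $l_*$.

For $d\ge d_1$, the leaders also beat every unsteered path. Paths without $z$ have arbitrarily large residues when $\theta$ is small. In the limit $\eta\to0$, an unsteered path with $z$ removes energy at most $d+m+1$ from the span of $A\cup F$. A leader removes $G(d)$, which is larger by (13).

From $d=d_1$ on, each step uses a fresh group $Q_d$, so all children of the leaders are distinct. The number of retained leaders is thus multiplied by $B$ at each step, until it reaches $P$. With $c=1/(60B)$ we have $P\le B^{d_0}$, so only leaders remain at length $l_*<K$. Each has $m+1$ false indices, and no extension of length $K+m$ contains $T$. ∎

### 2.7. A Note on the Counterexamples

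The matrices above are square only for convenience. Adding a diagonal block introduces atoms of zero correlation, which play no part in the proofs. Taking the vertices of a regular simplex of large dimension as this block gives $M<N$ and $M\ge K+K_{\max}$, with the same bound on $\delta_{K+K_{\max}}$. So Theorem 2 shows that the pruning assumptions in [2] cannot be dropped, and cannot be replaced by any inverse polynomial bound on the restricted isometry constant.

The signals have a large dynamic range and finely arranged magnitudes. The results are worst-case statements, and do not conflict with the good performance on random signals reported in [2].

OMP recovers the signals of Theorem 2 in $K$ steps, by [4]. This gives a second reason to use the hybrid of [2], which runs OMP first and was proposed there for speed. It raises the threshold from exponentially small to at least $1/\sqrt{K+1}$.

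## 3. Demonstration with Practical Parameters

The mechanism already operates at small sizes. We take the setting of Mul-A\*OMP$_K$ in [2], namely $I=3$, $B=2$, $P=200$ and $\alpha=0.8$, with $K=K_{\max}=50$.

Use orthonormal true atoms. Let $T_0$ carry three entries equal to 1. Define the 47 entries on $T_1$ by (6), with $\theta=10^{-4}$, $d_0=8$, $\nu=50^{-3}$ and small $\eta$. Add one false atom $\phi_w$, proportional to

$$e_w+2\theta\mathbf 1_{T_0}+\eta\sum_{i\in T_1}p_ie_i.$$

Then $\delta_N<3.5\times10^{-4}$, whereas the right side of (1) is $1/6$.

Each two-element subset of $T_0$ has two children. One is $T_0$. The other ends in $w$, and its cost is within $0.1\%$ of $\alpha^{-3}$.

By (7), the path $T_0$ has at most $d+1$ distinct descendants of depth $d\le36$. As $\eta\to0$, their costs tend to $\alpha^{-3-d}\theta\sqrt{47-d}$. This quantity increases on that range, and exceeds $1.02\,\alpha^{-3}$ at $d=36$. So a path ending in $w$ is expanded before any path of depth 36. Until then the list holds at most two consecutive depths and nine other paths, fewer than 100 in all, and nothing is deleted.

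This expansion generates $T_0\cup\{w\}$. Its descendants of depth at most 8 cost less than $0.02$, far below every other stored path, and their costs increase with depth. By (7), there are $2^8=256$ distinct ones of depth 8. They overflow the list, so every optimal path is deleted. All remaining paths contain $w$, and recovery fails. OMP recovers the same signal in 50 steps.

## 4. Summary

We have analysed A\*OMP without assuming that its pruning is optimal. For list sizes between a fixed polynomial and a small exponential in $K$, both cost models can fail on matrices exponentially close to orthogonal, even with $O(K)$ extra nodes. For two children per path, at most three initial paths, subexponential list size and $K_{\max}=K$, the threshold is $\alpha^{(1+o(1))K}$. Level-wise pruning has a threshold of order $(m+1)/K$ with $m\le K/10$ extra nodes. At length $K$, both pruned searches are thus weaker in the worst case than either a single greedy path or the full tree.

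We have not determined the exact exponent in Corollary 1 for $L>1$, a counterpart of Theorem 1 for $B\ge3$, or the thresholds for list sizes below $K^C$.
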